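# On the Optimal Size of Strong and Universal Lottery Tickets

Claude

*Autonomous unpublished manuscript*

## Abstract

Burkholz, Laha, Mukherjee and Gotovos proved that random ReLU networks contain universal lottery tickets, and that extra depth lowers the width needed for pruning. We determine the optimal trade-off between width and depth. At fixed confidence, a random network of depth $D\ge 5L$ and width
$$O\Big(n+\log D+n\sqrt{(L/D)\log(L/\epsilon)}\Big)$$
contains an $\epsilon$-approximation of every norm-bounded network of width $n$ and depth $L$. At depth $O(L)$, this replaces the known overhead $\log(nL/\epsilon)$ by $\sqrt{\log(L/\epsilon)}$, which does not depend on $n$. We prove a matching lower bound for $\epsilon\le cL^{-4}$ and $D\le e^n$. As a consequence, polynomial and Fourier universal tickets exist with convolutional blocks of $O(\log^2(1/\epsilon))$ parameters, whereas the original theorem requires order $\epsilon^{-1/2}$ or more.

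## 1 Introduction

The lottery ticket hypothesis (Frankle & Carbin, 2019) has a strong form, in which pruning a random network replaces training altogether (Ramanujan et al., 2020). Since tickets are expensive to find, one would like to reuse them across tasks (Morcos et al., 2019). Burkholz et al. (2022), henceforth BLMG, showed that this is possible: one ticket can serve a whole function family if a linear readout is trained.

Their proof has two parts. A general existence theorem makes the required width inversely proportional to the available depth. It is then applied to sparse representations of basis functions. We improve both parts and show that the new bounds are optimal in a wide range of parameters.

**Contributions.**

- We show that width $W$ and depth $D$ enter the pruning problem through the parameter count $W^2D$, instead of the neuron count $WD$. This reduces the logarithmic width overhead to its square root (Theorems 1 and 2).
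- For targets of bounded operator norm, we also remove the target width from the overhead. At fixed target depth, accuracy and confidence, a constant factor suffices (Theorem 1).
- We prove a matching lower bound that grows with the depth of the target (Theorem 3). Pensia et al. (2020) left the extension of their lower bound to deep networks open.
- We reduce the convolutional blocks of universal tickets from polynomial to polylogarithmic size in $1/\epsilon$ (Theorem 4). Above a small width threshold, their depth has the same order as that of the best trained network (Proposition 5).

**Related work.** Malach et al. (2020) gave the first existence proof, which Orseau et al. (2020) and Pensia et al. (2020) sharpened. The latter introduced subset sum approximation to the problem. They also showed that $\Omega(n^2\log(1/\epsilon))$ parameters are needed for linear targets. At fixed confidence, the closest results compare as follows.

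| Result | Depth | Order of the width |
|---|---|---|
| Pensia et al. (2020) | $2L$ | $n\log(nL/\epsilon)$ |
| BLMG | $D$ | $n(L/D)\log(nD/(L\epsilon))$ |
| Theorem 1 | $D\ge5L$ | $n+\log D+n\sqrt{(L/D)\log(L/\epsilon)}$ |

By Theorem 3, an additive term $n$ has to be understood in the second row too. Later work reduces the depth to $L+1$ (Burkholz, 2022), controls sparsity (Natale et al., 2024), or treats discrete weights (Sreenivasan et al., 2022; Kumar & Natale, 2026). These bounds keep at least a logarithmic width overhead.

From BLMG we take the logarithm–exponential architecture and the idea of spreading a subset sum over layers along paths of bounded weight. That two hidden layers can exploit their quadratically many connections is known for trained networks (Shen et al., 2019). We also use Kashin representations (Kashin, 1977; Lyubarskii & Vershynin, 2010) and a randomized form of sigma-delta rounding (see Benedetto et al., 2006). Our interpolation lemma is a variant of the principle that narrow ReLU networks can carry out subdivision schemes (Daubechies et al., 2023; with bounded weights, Gantumur, 2026).

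### 1.1 Notation

A network of depth $L$ consists of $L$ affine maps with $\phi(x)=\max(x,0)$ applied between them. The random *mother network* $f_0$ has depth $D$ and hidden layers of width $W$. We write $\|A\|$ for the Euclidean operator norm.

Targets have depth $L$, fixed input and output dimensions, and at most $n$ neurons in every layer, including input and output. We consider two classes:

- $\mathcal N_2(n,L)$, in which every layer $x\mapsto Ax+b$ satisfies $\|A\|\le1$ and $\|b\|_2\le1$;
- $\mathcal N_\infty(n,L)$, in which all parameters lie in $[-1,1]$.

A set is *$\eta$-dense* if every point of $[-1,1]$ is within distance $\eta$ of it. Throughout, $\epsilon,\delta,\eta\in(0,1/2]$. Positive constants $c,C$ may change between occurrences and depend only on the number $\alpha$ in Definition 3.

## 2 Strong and universal lottery tickets

We use the notions of BLMG.

**Definition 1 (Ticket).** A ticket of $f_0$ is a network obtained by setting some parameters of $f_0$ to zero and leaving the others unchanged.

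**Definition 2 (Strong universality).** Let $\mathcal B$ be a set of $k$ functions on $[0,1]^d$. Let $\mathcal F(\mathcal B)$ consist of the maps into $\mathbb R^m$ whose components are affine combinations of $\mathcal B$ with coefficients in $[-1,1]$. A map $g:[0,1]^d\to\mathbb R^k$ is strongly universal for $\mathcal F(\mathcal B)$ up to error $\epsilon$ if every $f\in\mathcal F(\mathcal B)$ admits an affine map $R$ with $\sup_x\|R(g(x))-f(x)\|_1\le\epsilon$.

## 3 Existence of small universal lottery tickets

Fix $t\ge1$. We consider two kinds of basis functions.

**Polynomials.** These are the functions $\prod_{j=1}^d((1+x_j)/2)^{r_j}$ with real $r_j\ge0$ and $\sum_jr_j\le t$.

**Fourier series.** Here we take $\sin(2\pi(r_0+\sum_{j=1}^dr_jx_j))$ with real $r_j\ge0$ and $\sum_{j=0}^d r_j\le t$.

Both are compositions of univariate functions and one affine map. We first study how to prune for general targets.

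### 3.1 Existence of lottery tickets of optimal width

**Definition 3 (Initialization).** All parameters of $f_0$ are independent. The law of each dominates $\alpha$ times Lebesgue measure on $[-1,1]$, for a fixed $\alpha\in(0,1/2]$.

This covers $U[-1,1]$ and the standard normal law. It also covers the initialization of BLMG after their output rescaling by $\lambda$, which a readout absorbs. We assume Definition 3 unless stated otherwise.

**Theorem 1 (LT existence).** *Let $D\ge5L$ and*
$$W\ge C\Big(n+\log\frac D\delta+n\sqrt{\frac LD\log\frac{L}{\epsilon\delta}}\Big).$$
*With probability at least $1-\delta$, for every $f\in\mathcal N_2(n,L)$ there is a ticket $g$ of $f_0$ with $\sup_{\|x\|_2\le1}\|f(x)-g(x)\|_2\le\epsilon$.*

**Theorem 2 (Bounded parameters).** *Let $D\ge3L$ and*
$$W\ge C\Big(n+\log\frac D\delta+n\sqrt{\frac LD\log\frac{(n+1)^L}{\epsilon\delta}}\Big).$$
*With probability at least $1-\delta$, for every $f\in\mathcal N_\infty(n,L)$ there is a ticket $g$ of $f_0$ with $\sup_{\|x\|_\infty\le2}\|f(x)-g(x)\|_\infty\le\epsilon$.*

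If the targets have no biases, the proofs need none in $f_0$. Theorem 1 therefore also applies in the model of Pensia et al.

*Proof idea.* Each target layer receives $K\approx D/L$ layers of $f_0$. In these layers, about $W/n$ neurons carry copies of each input, and about $W/n$ neurons collect contributions to each output. Every edge from a carrier to a collector supplies one term of a subset sum. This gives about $K(W/n)^2$ terms per target weight, compared with $KW/n$ in BLMG.

To remove $\log n$, we expand the rows of the target matrix in a redundant random frame taken from $f_0$. Redundancy lets a constant fraction of the subset sum problems fail. Randomized rounding then controls the operator norm of the error without an entrywise precision that depends on $n$. Appendix B contains the proofs.

**Theorem 3 (Lower bound).** *There is an absolute constant $c_0>0$ with the following property. Let $n\ge4$ and $\epsilon\le c_0L^{-4}$, and let the input and output dimensions be $n$. Let $f_0$ have depth $D\ge2$ and arbitrarily distributed parameters. Suppose that each $f\in\mathcal N_2(n,L)$ has a ticket as in Theorem 1 with probability at least $1-\delta$. Then*
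$$W\ge c\Big(n+n\sqrt{\frac LD\log\frac L\epsilon}\Big).$$
*Under Definition 3, also $W\ge c\log(1/\delta)$.*

In this setting, for $\epsilon\le\delta$ and $5L\le D\le e^n$, the smallest sufficient width is therefore
$$\Theta\Big(n+\log\frac1\delta+n\sqrt{\frac LD\log\frac L\epsilon}\Big).$$

The square root term in Theorem 2 is also necessary for $\epsilon\le\delta$. Ou & Bölcskei (2024, Theorem 2.1) consider scalar networks of width at most $n$, depth at most $L$ and parameters in $[-1,1]$. For $n,L\ge60$ and $\epsilon<1/2$, they bound the logarithm of the $\epsilon$-covering number in $L^\infty([0,1])$ from below by $cn^2L\log((n+1)^L/\epsilon)$. A scalar mother network has at most $2^{2W^2D}$ tickets, which gives the claim for such $n,L$ and $\epsilon<1/4$.

### 3.2 Existence of polynomial and Fourier lottery tickets

We keep the architecture of BLMG. A *convolutional block* applies the same scalar network, with depth $D_c$ and $W_c$ hidden channels, to every coordinate. For polynomials, $f_0$ consists of a convolutional block, a fully connected block from $\mathbb R^d$ to $\mathbb R^k$ of depth $D_f$ and width $W_f$, and a second convolutional block. ReLUs separate the blocks. For Fourier series, the first block is omitted.

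**Theorem 4 (Universal LTs).** *Put $\beta=\log(100\,dkmt/(\epsilon\delta))$. Let $D_c\ge C$, $D_f\ge3$, and*
$$W_c\ge Ce^{C\beta/D_c}\Big(1+\frac{\beta}{\sqrt{D_c}}\Big)+C\log\frac{D_c}\delta,\qquad W_f\ge C\Big(d+k+\log\frac{D_f}\delta+\sqrt{\frac{dk\beta}{D_f}}\Big).$$
*With probability at least $1-\delta$, for every set $\mathcal B$ of $k$ basis functions of the respective kind, $f_0$ has a ticket that is strongly universal for $\mathcal F(\mathcal B)$ up to error $\epsilon$.*

For fixed $\delta$, depth $D_c\asymp\beta$ allows $O(\sqrt\beta)$ channels, and hence $O(\beta^2)$ parameters per convolutional block. The main theorem of BLMG requires at least order $t\sqrt{km/\epsilon}$ channels summed over the layers of the last block. Applying the earlier pruning bounds to our new targets would still require order $\beta$ channels at depth $\beta$. The degree bound $t$ now enters only logarithmically.

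**Proposition 5 (Optimal depth).** *Fix $m$, $\delta$, $\zeta>0$, and a polynomial set $\mathcal B$ with an element of total degree greater than one. For small $\epsilon$ and $W_c=W_f=W\ge(\log(1/\epsilon))^{1/2+\zeta}$, total depth*
$$O\big(1+\log(1/\epsilon)/\log W\big)$$
*suffices in Theorem 4. Depth of this order is necessary even if all parameters may be chosen freely.*

Appendix C contains both proofs.

## 4 Discussion

For the two target classes, pruning uses the mask at a constant fraction of its information capacity: the mother network needs no more parameters, up to a constant factor, than counting requires. This holds as long as the square root term dominates the width bound.

Some cases remain open. Our theorems need depth $3L$ or $5L$. For one target layer, three layers are necessary for the square root gain, by the lower bound of Pensia et al. We do not know whether depth $L+O(1)$ suffices in general. Theorem 4 improves the convolutional blocks only once their depth exceeds a constant, and the term $\log D$ may not be sharp. Our results concern existence, and we report no experiments.

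## A Tools for the existence theorems

### A.1 Subset sums

We use Corollary 2.5 of Lueker (1998). For at least $C\log(2/\eta)$ independent $U[-1,1]$ variables, with probability at least $1-\eta$, every point of $[-1/2,1/2]$ is within $\eta$ of a subset sum.

**Lemma 6.** *Let $X_1^\pm,\dots,X_h^\pm$ be independent, and let the laws of $X_a^+$ and $-X_a^-$ dominate $\alpha$ times Lebesgue measure on $[0,1/4]$. If $h\ge C\log(2/\eta)$, their subset sums are $\eta$-dense with probability at least $1-\eta$.*

*Proof.* Select one variable from each pair by a fair coin. Its law is a mixture in which $U[-1/4,1/4]$ has weight $\alpha/4$. By Chernoff's bound, at least $\alpha h/8$ selected variables come from this component, except with probability $\eta/2$.

Split these variables into eight batches of nearly equal size. By Lueker's result, each batch approximates all of $[-1/8,1/8]$ within $\eta/16$, except with probability $\eta/16$. To approximate $z\in[-1,1]$, add eight approximations of $z/8$. ∎

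### A.2 Random frames and rounding

We use a standard net bound. Suppose that a random $a\times b$ matrix $M$ satisfies $\mathbb P(|y^TMv|\ge u)\le2e^{-u^2/(2s^2)}$ for all unit vectors $y,v$ and all $u>0$. Then
$$\mathbb P\big(\|M\|>Cs\sqrt{a+b}\big)\le e^{-(a+b)}.\tag{1}$$
Indeed, $\|M\|$ is at most twice the maximum of $|y^TMv|$ over $1/4$-nets of sizes at most $9^a$ and $9^b$. By Hoeffding's inequality, (1) applies with $s=1$ to independent centered entries in $[-1,1]$.

**Lemma 7 (Kashin property).** *Let $U\in\mathbb R^{N\times p}$ have independent entries that are $U[0,1]$ with probability $\alpha$ and zero otherwise. There are constants $\kappa\in(0,1]$ and $C_1$ such that, for $N\ge C_1p$, with probability at least $1-2e^{-cN}$,*
$$\{U^Tw:\|w\|_\infty\le1\}\supseteq\{y:\|y\|_2\le\kappa N\}.$$

*Proof.* Both sets are closed and convex. Comparing support functions, it suffices to show $\|Uv\|_1\ge\kappa N$ for all unit vectors $v$.

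Let the rows of $V$ be the differences of $h=\lfloor N/2\rfloor$ disjoint pairs of rows of $U$. Then $\|Uv\|_1\ge\|Vv\|_1$. The entries of $V$ are independent, symmetric, bounded by one, and have variance at least $c$. Thus $\mathbb E(Vv)_a^2\ge c$ and $\mathbb E(Vv)_a^4\le3$. The Paley–Zygmund inequality gives $\mathbb P(|(Vv)_a|\ge c)\ge c$. By Chernoff's bound, $\|Vv\|_1\ge c_1h$ for fixed $v$, except with probability $e^{-c_1h}$.

By (1), the map $v\mapsto\|Vv\|_1$ is $C_2h$-Lipschitz, except with probability $e^{-h}$. The sphere has a net of mesh $c_1/(2C_2)$ and size at most $e^{Cp}$. A union bound over it completes the proof when $C_1$ is large. ∎

**Lemma 8 (Rounding with feedback).** *Let $\eta\le1/6$ and $m\le N$. Let $B\in[-1/2,1/2]^{m\times N}$ have its $i$-th row supported on a set $G_i$. For $u\in G_i$, let $\Sigma_{iu}$ be a finite $\eta$-dense set. There is a matrix $T$, with $T_{iu}\in\Sigma_{iu}$ for $u\in G_i$ and $T_{iu}=0$ otherwise, such that*
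$$\|T-B\|\le C\eta\sqrt N,\qquad\|(T-B)\mathbf 1\|_\infty\le2\eta.$$

*Proof.* Process the rows in turn, and each $G_i$ in increasing order. Write $u^-$ and $u^+$ for the predecessor and successor of $u$ in $G_i$. Quantities indexed by a missing neighbor are zero.

Given the previous error, with $|e_{iu^-}|\le2\eta$, set $\tau=B_{iu}-e_{iu^-}$. Since $\tau\pm\eta\in[-1,1]$, the set $\Sigma_{iu}$ meets both $[\tau-2\eta,\tau]$ and $[\tau,\tau+2\eta]$. Choose $T_{iu}$ at random from two such points so that its conditional mean is $\tau$, and put $e_{iu}=T_{iu}-\tau$.

The $e_{iu}$ are martingale differences bounded by $2\eta$, and $T_{iu}-B_{iu}=e_{iu}-e_{iu^-}$. The row sums telescope, which gives the second bound. For unit vectors $y,v$,
$$y^T(T-B)v=\sum_i\sum_{u\in G_i}e_{iu}\,y_i(v_u-v_{u^+}).$$
The squared coefficients of the $e_{iu}$ sum to at most $4$. By Azuma's inequality, (1) applies with $s=4\eta$. Hence some outcome satisfies the first bound. ∎

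## B Existence of lottery tickets of optimal width

### B.1 Carriers and collectors

Consider a random network of depth $K\ge3$ and hidden width $W$. Call the coordinates of $z(x)=(\phi(x),\phi(-x),1)$ *sources*. Divide every hidden layer into a left and a right half. A *cross weight* leads from a left neuron to a right neuron of the next hidden layer.

**Lemma 9.** *Suppose that there are at most $p$ sources and at most $m$ outputs. Let $1/\min(p,m)\le\rho\le1$ and*
$$W\ge C(p+m),\qquad W^2K\ge Cpm\log(2/\eta).$$
*There is an event, determined by the parameters other than cross weights, that fails with probability at most $We^{-c\rho W}+KWe^{-cW}$. On this event there are finite sets $\Sigma_{ij}\ni0$, indexed by outputs and sources, with the following properties.*

*(a) For every matrix $T$ with $T_{ij}\in\Sigma_{ij}$, some ticket computes $x\mapsto\rho^2Tz(x)$ exactly.*

*(b) Conditionally on the parameters other than cross weights, the sets $\Sigma_{ij}$ are independent, and each is $\eta$-dense with probability at least $1-\eta$.*

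*Proof.* Put $\omega=\alpha^2/100$, $r=\lfloor\omega W/p\rfloor$ and $s=\lfloor\omega W/(2m)\rfloor$. Then $r,s\ge2$. We use at most $\omega W$ neurons of each half, so at least $W/4$ are always free. Every selection below examines only parameters that have not been examined before. All parameters that are not explicitly kept are pruned.

**Carriers.** In each of the layers $1,\dots,K-2$, we assign $r$ left neurons to each source $j$. Such a neuron $u$ will compute $g_uz_j(x)$ with a gain $g_u\in[\rho/2,\rho]$.

In layer 1, treat the inputs in turn. For each, choose $r$ free neurons whose weight from this input lies in $[\rho/2,\rho]$, and $r$ whose weight lies in $[-\rho,-\rho/2]$. Keep these weights. Use biases in $[\rho/2,\rho]$ for the constant source. Each kind of candidate has expected number at least $\alpha\rho W/8\ge2r$. By Chernoff's bound, a selection fails with probability at most $e^{-c\rho W}$.

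To pass to the next layer, fix two carriers $u,u'$ of each source. Choose $r$ free left neurons whose weights $w,w'$ from $u,u'$ both lie in $[1/2,1]$. The expected number of candidates is at least $\alpha^2W/16\ge2r$, so this fails with probability at most $e^{-cW}$. Both $wg_u$ and $w'g_{u'}$ lie in $[\rho/4,\rho]$. If one is at least $\rho/2$, keep only that edge. Otherwise keep both. In either case the new gain lies in $[\rho/2,\rho]$.

**Collectors.** Apply the same procedure backwards to the right halves of layers $K-1,\dots,2$. In layer $K-1$, assign to each output $s$ neurons whose weight into it lies in $[\rho/2,\rho]$, and $s$ whose weight lies in $[-\rho,-\rho/2]$. These weights are kept and are the gains.

For each output and sign, fix two collectors of the current layer. Choose $s$ free right neurons of the preceding layer whose weights into both lie in $[1/2,1]$. Keep one or both edges by the rule above, applied to absolute gains. The gain of the new collector $v$ is $g_v=\sum w_{v'v}g_{v'}$, summed over the kept edges. It has the prescribed sign, and $|g_v|\in[\rho/2,\rho]$.

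There are at most $p+2m\le W$ selections at the two ends and at most $KW$ others. This gives the stated failure probability. No cross weight has been examined.

**Subset sums.** Now keep any collection of positive cross weights $w_{vu}$ from carriers $u$ to collectors $v$. Every hidden neuron after layer 1 has nonnegative inputs and weights, so its ReLU acts as the identity. A kept edge from a carrier of $j$ to a collector of $i$ therefore adds exactly $g_vw_{vu}g_uz_j(x)$ to output $i$.

Let $\Sigma_{ij}$ be the set of subset sums of the variables $\rho^{-2}g_vg_u\phi(w_{vu})$ over these edges. This proves (a).

Different pairs $(i,j)$ use disjoint sets of cross weights, and $\rho^{-2}|g_vg_u|\in[1/4,1]$. Each pair has $rs(K-2)\ge cW^2K/(pm)$ variables of each sign. Lemma 6 gives (b). ∎

### B.2 Multivariate linear lottery tickets

In this subsection the random network has depth $K$, hidden width $W$, $d$ inputs and $m$ outputs.

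**Proposition 10.** *Let $K\ge3$ and*
$$W\ge C\Big(d+m+\log\frac K\delta+\sqrt{\frac{dm}K\log\frac{dm}{\eta\delta}}\Big).$$
*With probability at least $1-\delta$, for all $A,b$ with entries in $[-1,1]$, some ticket $g$ satisfies $\|g(x)-Ax-b\|_\infty\le\eta(\|x\|_1+1)$ for all $x$.*

*Proof.* Apply Lemma 9 with $\rho=1$, $p=2d+1$ and accuracy $\eta\delta/(2pm)$. By a union bound, all $\Sigma_{ij}$ exist and are $\eta$-dense with probability at least $1-\delta$. Choose $T$ entrywise within $\eta$ of $[A,-A,b]$, and note that $\|z(x)\|_1=\|x\|_1+1$. ∎

**Proposition 11.** *Let $d,m\le n$, $K\ge5$ and*
$$W\ge C\Big(n+\log\frac K\delta+n\sqrt{\frac1K\log\frac1{\eta\delta}}\Big).$$
*With probability at least $1-\delta$, for all $A,b$ with $\|A\|\le1$ and $\|b\|_2\le1$, some ticket $g$ satisfies $\|g(x)-Ax-b\|_2\le\eta(\|x\|_2+1)$ for all $x$.*

*Proof.* Let $C_0$ be a large constant. If $n\le C_0/\delta$, then $\log(n^3/(\eta\delta))\le C\log(1/(\eta\delta))$, and Proposition 10 with accuracy $\eta/n$ proves the claim. Assume from now on that $n>C_0/\delta$.

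Let $p=2d+1\le3n$. With the constants of Lemma 7, set
$$N=\lceil\max(6C_1,16/\kappa)\rceil\,n,\qquad\rho^2=\frac{16}{\kappa N},\qquad\eta'=c_2\eta,$$
where $c_2\le1/3$ is chosen below. The width assumption ensures $N\le W$.

**Layer 1.** As in the first step of Lemma 9, choose $p$ neurons that compute $y_j=g_jz_j(x)$ with $g_j\in[1/2,1]$. This fails with probability at most $pe^{-cW}$. We have $y\ge0$ and $\|y\|_2\le\|x\|_2+1$.

**Layer 2.** Consider the weights from these neurons to the first $N$ neurons of layer 2. Sample each as a mixture in which $U[0,1]$ has weight $\alpha$, and keep it exactly when it comes from that component. The layer then computes $Uy\ge0$, with $U$ as in Lemma 7. By (1), except with probability $e^{-N}$,
$$\|U-\tfrac\alpha2\mathbf 1\mathbf 1^T\|\le C\sqrt N.\tag{2}$$

**Remaining layers.** Apply Lemma 9 to the last $K-2$ layers, with the $N$ inputs $Uy$, gain parameter $\rho$ and accuracy $\eta'$. Use $3N$ as the bound on both sources and outputs. We need only the $N$ sources $\phi(Uy)=Uy$ and give the others coefficient zero.

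Let $G_i$ be the set of $u\le N$ for which $\Sigma_{iu}$ is $\eta'$-dense. By Lemma 9(b) and Chernoff's bound, $|G_i|\ge N/2$ for all $i$, except with probability $me^{-cN}$. The sets $G_i$ depend only on layers $3,\dots,K$, so they are independent of $U$. We may therefore apply Lemma 7 to the rows of $U$ indexed by $G_i$. Except with probability $2me^{-cN}$, for all $i$,
$$\{\rho^2U^Tw:\operatorname{supp}w\subseteq G_i,\ \|w\|_\infty\le1/2\}\supseteq\{a:\|a\|_2\le4\}.\tag{3}$$

The failure term $KWe^{-cW}$ of Lemma 9 is at most $\delta/2$. Since $\rho W\ge\sqrt W$, all other failure probabilities sum to at most $C/n$. This is at most $\delta/2$ when $C_0$ is large. None of these events depends on the target.

**Ticket construction.** Given $A,b$, write $Ax+b=A'y$ with $A'=[A,-A,b]\operatorname{diag}(1/g_j)$. The rows of $A'$ have norm at most $2\sqrt3<4$. By (3), $A'=\rho^2BU$ for a matrix $B$ as in Lemma 8.

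Round $B$ to $T$ by that lemma and put $\Delta=T-B$. By Lemma 9(a), some ticket computes $\rho^2TUy$. Using (2),
$$\|\rho^2TU-A'\|\le\rho^2\Big(\|\Delta\|\,\|U-\tfrac\alpha2\mathbf 1\mathbf 1^T\|+\tfrac\alpha2\|\Delta\mathbf 1\|_2\sqrt p\Big)\le C\rho^2\eta'N\le C'\eta'.$$
The constant $C'$ does not depend on $c_2$. Choosing $c_2\le1/C'$ completes the proof. ∎

### B.3 Proofs of Theorems 1 and 2

Pad all hidden target layers with zeros to width $n$. Cut $f_0$ into $L$ consecutive segments, each of depth at least $\lfloor D/L\rfloor\ge D/(2L)$. Between segments, use the first $n$ neurons and disconnect the rest. Segment $\ell$ approximates the $\ell$-th affine map of the target, with failure probability $\delta/L$. Let $e_\ell$ be the error after this segment, with $e_0=0$. The ReLU that follows cannot increase it.

*Theorem 1.* Use Proposition 11 with $\eta=\epsilon/(6L^2)$. The target activations after layer $\ell$ have Euclidean norm at most $\ell+1$. Hence
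$$e_\ell\le(1+\eta)e_{\ell-1}+\eta(\ell+1),$$
and $e_L\le(1+\eta)^L\eta L(L+1)\le\epsilon$.

*Theorem 2.* Use Proposition 10 with $\eta=\epsilon/(2(2n+2)^L)$. The target activations after layer $\ell$ are bounded entrywise by $2(n+1)^\ell$. Hence
$$e_\ell\le2(n+1)e_{\ell-1}+2\eta(n+1)^\ell,$$
and $e_L\le2\eta(2n+2)^L=\epsilon$.

In both cases, the assumed bound on $W$ implies the hypothesis of the proposition. ∎

### B.4 Proof of Theorem 3

**The terms $n$ and $\log(1/\delta)$.** Let $x'$ consist of the first $\lfloor n/2\rfloor$ input coordinates. Consider the target $f$ with first layer $(x',-x')/\sqrt2$, padded with zeros, and identity matrices afterwards. Every unit vector $x$ supported on these coordinates satisfies $\|f(x)-f(0)\|_2\ge1/\sqrt2>2\epsilon$.

If $W<\lfloor n/2\rfloor$, the first weight matrix of any ticket $g$ annihilates such a vector. Then $g(x)=g(0)$, so $g$ cannot approximate $f$. Thus $W\ge\lfloor n/2\rfloor$.

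Under Definition 3, with probability at least $\alpha^{2W}$, all first-layer biases and all weights leaving the first input are negative. Every ticket then takes the same value at $0$ and at the unit vector $e_1$. Thus $\delta\ge\alpha^{2W}$.

**A large family of deep targets.** Put $h=\lfloor(n-1)/3\rfloor\ge n/6$, $\tau=1/(3L)$ and $t_\ell=(\ell-1)/(2L)$. Let $B_1,\dots,B_L$ be $h\times h$ matrices with norm at most one and entries bounded by $h^{-1/2}$. On $\mathbb R^h\times\mathbb R\times\mathbb R^h\times\mathbb R^h$, define the layers
$$\Phi_\ell(x,s,q,a)=\Big(x,\ s,\ \tau\big(B_\ell x+(s-t_\ell)h^{-1/2}\mathbf 1\big),\ a+\tau q\Big).$$
Their linear parts have norm at most $1+3\tau=:\theta$. Divide the weights of layer $\ell$ by $\theta$ and its bias by $\theta^\ell$. After padding, this gives a target $f_B\in\mathcal N_2(n,L)$. The rescaling multiplies the output by $\theta^{-L}\ge1/e$.

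Evaluate $f_B$ at $(e_j/(4L),\,t_\ell+1/(4L),\,0,\,0)$, which lies in the unit ball. The $q$-preactivations are nonnegative in layers $1,\dots,\ell$ and nonpositive afterwards. Up to vectors independent of $B$, the $q$-output and, for $\ell<L$, the $a$-output are therefore
$$\frac{\theta^{-L}\tau}{4L}B_Le_j\qquad\text{and}\qquad\frac{\theta^{-L}\tau^2}{4L}\sum_{i\le\ell}B_ie_j.$$
Take differences of consecutive partial sums. If $f_B$ and $f_{B'}$ are uniformly $2\epsilon$-close, then every column of every $B_\ell-B'_\ell$ has norm at most $CL^3\epsilon$.

**Counting.** Following Pensia et al., we compare this family with the number of masks. By (1), there is an absolute $\kappa_0\in(0,1]$ such that at least half of the cube $[-\kappa_0h^{-1/2},\kappa_0h^{-1/2}]^{h\times h}$, by volume, has operator norm at most one. Draw the $B_\ell$ independently and uniformly from this part of the cube.

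A ball of radius $r$ in $\mathbb R^h$ has volume at most $(Cr/\sqrt h)^h$. Hence any fixed function is $\epsilon$-close to $f_B$ with probability at most
$$2^L(CL^3\epsilon)^{h^2L}\le\epsilon^{h^2L/4}.$$
The inequality uses $L^3\le(c_0/\epsilon)^{3/4}$ with $c_0$ small.

If $f_0$ has $P$ parameters, it has at most $2^P$ tickets. Averaging over $B$ and $f_0$ gives $1/2\le2^P\epsilon^{h^2L/4}$. Since $L\le\epsilon^{-1/4}$, it follows that $P\ge cn^2L\log(L/\epsilon)$. Finally, $P\le2D\max(W,n)^2\le CDW^2$ by the first step. ∎

## C Existence of universal lottery tickets

### C.1 Univariate targets

The *cost* of a network is $\prod_\ell M_\ell$, where $M_\ell$ is the maximum of one and the largest absolute parameter of layer $\ell$.

**Lemma 12 (Interpolation).** *Let $\gamma(s)=s$ or $\gamma(s)=2^s-1$. Let $v:\mathbb R\to\mathbb R^a$, $a\le3$, be nonnegative on $[-1,2]$ and entrywise at most $3$ on $[0,1]$. Suppose that $v(s+h)=S_hv(s)$ for $|h|\le1$, where the matrices $S_h$ have entries bounded by $Ce^{\Lambda|h|}$ and $\Lambda\ge0$. Let $N\ge2$ and $J\ge1$ be integers with $N^J\ge e^\Lambda$.*

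*Then the piecewise linear function on $[0,1]$ with values $v(iN^{-J})$ at the nodes $\gamma(iN^{-J})$ is computed by a network of width at most $CN$, depth at most $CJ$ and cost at most $N^{CJ}$.*

*Proof.* At level $j$, put $h=N^{-j}$ and $v_i=v(ih)$. Let $H_i$ be the hat function of the node $\gamma(ih)$. The network stores the three nonnegative vectors
$$Z_\nu=\sum_{i\equiv\nu\ (\mathrm{mod}\ 3)}H_iv_i.$$
At level zero they are $(1-x)v(0)$, $xv(1)$ and $0$. At level $J$, their sum is the desired function. We describe the passage to the next level, which we mark by primes.

The new nodes divide every cell at the same relative positions $0=\theta_0<\dots<\theta_N=1$, with gaps at least $1/(2N)$. For $0<b<N$, the hat function with peak at $\theta_b$ has the form $\sum_{l=b-1}^{b+1}c_{bl}\phi(\theta-\theta_l)$ with $|c_{bl}|\le4N$. Define
$$\Psi_b(y^-,y,y^+)=\sum_{l=b-1}^{b+1}c_{bl}\,\phi\big(y^+-\theta_l(y+y^+)\big),\qquad0<b<N,$$
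$$\Psi_0(y^-,y,y^+)=\phi\Big(y-\frac{1-\theta_1}{\theta_1}y^+-\frac{\theta_{N-1}}{1-\theta_{N-1}}y^-\Big).$$
These maps are positively homogeneous. On nonnegative arguments they all vanish if $y=0$, and those with $b>0$ also vanish if $y^+=0$. Applying them componentwise, set
$$Y_{\nu b}=\Psi_b(S_hZ_{\nu-1},\,Z_\nu,\,S_{-h}Z_{\nu+1}).$$

Let $x$ lie between nodes $i$ and $i+1$, at relative position $\theta$, so that $H_i=1-\theta$ and $H_{i+1}=\theta$. There are three cases.

- If $\nu\equiv i$, the arguments are $(0,(1-\theta)v_i,\theta v_i)$. Thus $Y_{\nu b}=H'_{Ni+b}v_i$.
- If $\nu\equiv i+1$, they are $((1-\theta)v_{i+1},\theta v_{i+1},0)$. Thus $Y_{\nu0}=H'_{N(i+1)}v_{i+1}$, and the other $Y_{\nu b}$ vanish.
- If $\nu\equiv i+2$, they are $(\theta v_{i+2},0,(1-\theta)v_{i-1})$. These are nonnegative, so all $Y_{\nu b}$ vanish.

Consequently,
$$Z'_{\mu}=\sum_{(\nu,b):\ N\nu+b\equiv\mu\ (\mathrm{mod}\ 3)}S_{bh/N}Y_{\nu b}.$$
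This step takes two layers of width at most $CN$, with parameters bounded by $CNe^{\Lambda h}$. Since $\sum_jN^{-j}\le2$, the total cost is at most $(CN)^{2J}e^{4\Lambda}\le N^{CJ}$. ∎

**Normalization.** Suppose that a network has these bounds on width, depth and cost, and a nonnegative scalar output on the domain of interest. Divide the weights of layer $\ell$ by $M_\ell$ and its biases by $M_1\cdots M_\ell$. This divides the output by the cost.

Append a layer that makes $N$ copies of the output. Each further layer of $N$ neurons with all weights equal to one multiplies the value by $N$. Thus $O(J)$ such layers and a final weight in $(0,1]$ restore the output. The resulting network belongs to $\mathcal N_\infty(CN,CJ)$.

### C.2 Proof of Theorem 4

Put $\xi=e^{-\beta}$. For a sufficiently large constant $C_3$, set
$$J=\min\big(\lfloor D_c/(3C_3)\rfloor,\lceil\beta\rceil\big),\qquad N=\lceil e^{2\beta/J}\rceil.$$
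Then $J\ge1$, $N^J\ge e^{2\beta}$, $J\log(CN)\le C\beta$, and $N\le Ce^{C\beta/D_c}$.

**Approximation error.** Let $\chi(u)=\phi(u)-\phi(u-1)$. Linear interpolation of a function $F$ on cells of length at most $\Delta$ has error at most $\Delta^2\sup|F''|/8$. We apply Lemma 12 three times.

1. For $\psi(x)=1-\log_2(1+x)$, take $\gamma(s)=2^s-1$, $v(s)=(1,2-s)$ and $\Lambda=0$. Subtract the first component from the second. The error on $[0,1]$ is at most $N^{-2J}\le\xi$.

2. For $F(u)=2^{-t\chi(u)}$, take $\gamma(s)=s$ and $v(s)=e^{-\Lambda s}$ with $\Lambda=\min(t\log2,\beta)$. Precompose with $u\mapsto\chi(ut\log2/\Lambda)$, which has cost at most $t\le N^J$. Truncation contributes error at most $\xi$, and interpolation at most $\beta^2N^{-2J}\le\xi$.

3. For $F(u)=2+\sin(2\pi t\chi(u))$, take $\gamma(s)=s$, $v(s)=(1,2+\cos2\pi ts,2+\sin2\pi ts)$ and $\Lambda=0$. The addition formulas give matrices $S_h$ bounded independently of $t$. Precompose with $\chi$. The error is at most $5t^2N^{-2J}\le\xi$.

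All three approximants are nonnegative on their domains. After normalization they have parameters in $[-1,1]$, width at most $CN$ and depth at most $C_3J\le D_c/3$.

**Pruning error.** Apply Theorem 2 to each convolutional block, with accuracy $\xi$ and failure probability $\delta/3$. It suffices that
$$W_c\ge C\big(N+\log(D_c/\delta)+N\sqrt{J\beta/D_c}\big),$$
which follows from our assumption because $J\le2\beta$. The resulting tickets approximate $\psi$ on $[0,1]$ and $F$ on $[-2,2]$ within $3\xi$.

Apply Proposition 10 to the fully connected block, with accuracy $\xi/(2d+1)$ and failure probability $\delta/3$. Its hypothesis follows from the bound on $W_f$. With probability at least $1-\delta$, all blocks succeed. This event does not depend on $\mathcal B$.

**Error propagation.** A polynomial basis function equals $F(u)$ for $u=\sum_j(r_j/t)\psi(x_j)$. A Fourier basis function equals $F(u)-2$ for $u=(r_0+\sum_jr_jx_j)/t$. In both cases $u\in[0,1]$, and the coefficients $r_j/t$ are nonnegative with sum at most one.

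The fully connected ticket therefore computes each of the $k$ values $u$ within $4\xi$. The ReLUs between blocks do not increase errors, because the exact values are nonnegative. Both choices of $F$ are $2\pi t$-Lipschitz, so every feature has error at most
$$8\pi t\xi+3\xi\le30t\xi\le\epsilon/(km).$$
Given $f\in\mathcal F(\mathcal B)$, use its coefficients in the readout, after subtracting $2$ from each feature in the Fourier case. The $\ell_1$-error is at most $\epsilon$. ∎

### C.3 Proof of Proposition 5

Here constants may depend on the fixed quantities, and $\beta\asymp\log(1/\epsilon)$.

**Sufficiency.** Take $D_c=D_f=\lceil C'(1+\beta/\log W)\rceil$. Then $e^{C\beta/D_c}\le W^{C/C'}$ and
$$\beta/\sqrt{D_c}\le\sqrt{\beta\log W}=O\big(W^{1/(1+2\zeta)}\sqrt{\log W}\big).$$
Also $\log D_c=O(\log W)$ and $\beta/D_f\le\log W$. For $C'$ large enough in terms of $\zeta$, and $\epsilon$ small, both width conditions of Theorem 4 hold.

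**Necessity.** We count linear pieces, as in Telgarsky (2016) and Yarotsky (2017). Restrict a network of total depth $D$ to the diagonal $x=(s,\dots,s)$. Each layer has at most $\bar W=\max(d,k)W$ neurons. It splits each interval on which the preceding layers are affine into at most $\bar W+1$ pieces. Every readout is therefore affine on some interval of length at least $(\bar W+1)^{-D}$.

On the diagonal, the given basis function is $((1+s)/2)^q$ with $q>1$. Its second derivative is at least some $c_q>0$. On that interval, its uniform distance from every affine function is at least $c_q(\bar W+1)^{-2D}/16$. Strong universality requires this to be at most $\epsilon$, so
$$D\log(\bar W+1)\ge\tfrac12\log(1/\epsilon)-O(1).\qquad∎$$
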